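\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newcommand{\pr}{^{\prime}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\mbk}{\mathbb{K}}
\newcommand{\1}{\bm{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{propn}{Proposition}
\newenvironment{pf}{\noindent{\bfseries Proof.}}{\hfill$\blacksquare$\par\bigskip}

\begin{document}

\title{\bf When and How Far Type III* Main Effects\\ of Two-Level Factors Extrapolate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a saturated model, the Type III* main effect of a two-level factor is a weighted sum of its simple effects, with weights that add to 1. When cells are empty some weights can be negative, and then the main effect can be zero or negative although every simple effect is positive. It is shown here that some pattern of empty cells gives a negative weight if and only if the other $m$ factors have numbers of levels satisfying $\sum_k(b_k-1)/(b_k+1)>1$. When they all have $b$ levels, the largest possible sum of absolute weights is also determined. As $b$ grows, it is of exact order $b^{1/3}$ for $m=2$ and $b^{(m-1)/2}$ for each fixed $m\ge3$. For fixed $b$, it is $(b+1)^{m/2}$ up to a factor polynomial in $m$.
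\end{abstract}

\section{Introduction}

The main effect of a treatment in a factorial experiment is traditionally the average of its simple effects, taken over the combinations of levels of the other factors. \citet{Yates1934} showed how to test that average when cell sample sizes are unequal. Type III methods \citep{Goodnight1976} went further, and they report a main effect even when empty cells leave the average non-estimable. What is then being tested has long been in dispute. \citet[p.~185]{MJ1984} saw no reasonable interpretation of it.

\citet{LaMotte2017,LaMotte2020} gave the construction an explicit formula, now called Type III*. \citet{LaMotte2024} proved that it tests the classical effect whenever that effect is estimable, and that what it tests depends on the sample sizes only through the pattern of empty cells. Any non-estimable part is replaced by what he calls lagniappe contrasts. He examined those in two examples, each with two factors, and found nothing unreasonable in them.

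This paper asks whether the replacement is still an average. If the treatment beats the control under every combination of the other factors, must its Type III* main effect be positive? If not, how far outside the range of the simple effects can the main effect lie?

Let the treatment factor A have two levels, let there be $m$ other factors with $b_1,\ldots,b_m\ge2$ levels, and let the model be saturated. The Type III* main effect of A is a weighted sum of simple effects (Proposition \ref{weights}). Some pattern of empty cells makes a weight negative iff
\begin{equation}\label{criterion}
\sigma=\sum_{k=1}^m\frac{b_k-1}{b_k+1}>1
\end{equation}
(Proposition \ref{layouts}). This never happens with two factors in all. It happens in a $2\times2\times6$ layout with five empty cells, and it can happen in every layout with five or more factors.

The sum $\Lambda$ of the absolute weights measures the extent of extrapolation. As the simple effects range over $[\mu-\rho,\mu+\rho]$, the main effect ranges over exactly $[\mu-\Lambda\rho,\mu+\Lambda\rho]$. Let $\Lambda_m(b)$ be the maximum of $\Lambda$ over patterns of empty cells when every $b_k=b$. Then $\Lambda_1(b)=1$, and Propositions \ref{upper}, \ref{three}, \ref{four} and \ref{many} show that
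\begin{equation}\label{main}
\begin{array}{rcccll}
b^{1/3}/17&\le&\Lambda_2(b)&\le&14\,b^{1/3},&\\[2pt]
c_m\,b^{(m-1)/2}&\le&\Lambda_m(b)&\le&\sqrt m\,(b+1)^{(m-1)/2}&(m\ge3),\\[2pt]
m^{-C_b}(b+1)^{m/2}&\le&\Lambda_m(b)&\le&(b+1)^{m/2}&(m\ge2).
\end{array}
\end{equation}
The positive constants $c_m$ and $C_b$ depend only on their subscripts. The last two upper bounds come from one short argument. Most of the work lies in showing that patterns of empty cells can attain them, and that three factors are an exception.

Related weights have been studied elsewhere. \citet{dCDH2020} showed that two-way fixed effects regressions can weight treatment effects negatively. Those regressions ignore heterogeneity of the effect, whereas the model here is saturated. The Type III* weights turn out to be proportional to the \emph{weighting} of a finite metric space, in the sense of \citet{SP1994} and \citet{Leinster2013}. They are also normalized kernel quadrature weights, whose signs and sizes \citet{KKS2019} studied on Euclidean domains. Weights of both kinds are known to be negative at times. With three factors they are electrical currents, a familiar device in two-way designs \citep{Tjur1991,CXY2024}, and \citet{SRS2018} bound the total absolute current between adjacent vertices of a graph, on average. I have not found the connection with Type III, the criterion (\ref{criterion}), or the orders (\ref{main}) in earlier work. All statements below concern Type III* as defined by LaMotte's formula. He reports that it agreed with SAS in every crossed example he tried.

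Write $[n]=\{1,\ldots,n\}$, and $\spn(M)$ for the column space of $M$. A \emph{stratum} is a point $x$ of $\Omega=[b_1]\times\cdots\times[b_m]$. The number of coordinates in which $x$ and $y$ differ is $d(x,y)$. A \emph{box} is a product of sets of levels, called its \emph{sides}. An \emph{array} $w$ is a function on strata. Its total over a set $Y$ is $w(Y)$, and $w1_Y$ is the array that equals $w$ on $Y$ and 0 elsewhere. For $S\subset[m]$, the \emph{margin} $w_S$, of \emph{order} $|S|$, is obtained by summing over the coordinates outside $S$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the sum of absolute values.

\section{What the Type III* SS Tests for a Two-Level Factor}

Cell $(i,x)$, $i=1,2$, has mean $\eta_{ix}$ and sample size $n_{ix}\ge0$. The simple effect in stratum $x$ is $\delta_x=\eta_{1x}-\eta_{2x}$. Let $D$ be the set of strata in which both cells are filled, and assume that it is not empty. Every non-empty $D$ can occur, with all levels of all factors observed: fill level 1 of A everywhere and level 2 on $D$.

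Let $\mbk$ be the incidence matrix of observations to cells. The saturated dummy-variable model matrix is $X=(X_0,X_1,X_2)=\mbk(E_0,E_1,E_2)$. Here $E_0$ holds the dummy variables of all terms not involving A, $E_1$ those of A, and $E_2$ those of all interactions involving A. Let $\spn(N_{01})=\spn(X_0,X_1)^\perp\cap\spn(X)$ and $X_{2*}=X_2X_2\pr N_{01}$. The Type III* sum of squares $SS_3$ is the squared length of the projection of the response vector onto
\[
\mathcal S_3=\spn(X)\cap\spn(X_0,X_{2*})^\perp
\]
\citep[Section 2]{LaMotte2017,LaMotte2024}.

Let $Z$ have entries $Z_{xy}=2^{-d(x,y)}$, and let $Z_D$ be its principal submatrix on $D$. Strata $x$ and $y$ agree on exactly $2^{m-d(x,y)}$ subsets $S$ of the coordinates, so
\begin{equation}\label{gram}
2^m w\pr Zu=\sum_{S\subset[m]}w_S\pr u_S .
\end{equation}
In particular $Z$ is positive definite. Define
\[
\cE(w)=\sum_{S\ne\emptyset}\|w_S\|^2 .
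\]

\begin{propn}\label{weights}
$SS_3$ has one degree of freedom, and its non-centrality parameter is zero iff $\theta=0$, where
\[
\theta=\sum_{x\in D}w_x\delta_x,\qquad w=\frac{Z_D^{-1}\1}{\1\pr Z_D^{-1}\1}.
\]
The array $w$ is the unique minimizer of $\cE$ among arrays on $D$ with total 1.
\end{propn}

\begin{pf}
The map $\bm v\mapsto\bm c=\mbk\pr\bm v$ is a bijection from $\spn(X)=\spn(\mbk)$ onto the vectors supported on the filled cells, and $\bm v\pr\mbk\bm\eta=\bm c\pr\bm\eta$. The columns of $E_0$ span all functions of the stratum. Hence $\bm v\perp X_0$ iff $\bm c=(w,-w)$ for an array $w$ supported on $D$. Such a $\bm v$ is also orthogonal to $X_1$ iff $w(D)=0$. Thus $\spn(\mbk\pr N_{01})$ consists of the vectors $(u,-u)$ with $u$ supported on $D$ and $u(D)=0$. For these, (\ref{gram}) gives
\[
(w,-w)\pr E_2E_2\pr(u,-u)=2\sum_{S\ne\emptyset}w_S\pr u_S=2^{m+1}w\pr Zu .
\]
So $\bm v\in\mathcal S_3$ iff $Zw$ is constant on $D$, which determines $w$ up to a multiple. The same condition is the first-order condition for minimizing the strictly convex function $\cE$ with the total fixed.
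\end{pf}

Call $\theta$ the \emph{Type III* main effect}. It is the usual average when $D=\Omega$. If $\hat\theta$ is the same contrast in the cell sample means, then $SS_3=\hat\theta^2/\sum_x w_x^2(n_{1x}^{-1}+n_{2x}^{-1})$. The vector $Z_D^{-1}\1$ is Leinster's weighting of $D$ under the metric $(\log2)\,d$.

If a weight is negative, then there are cell means with every $\delta_x>0$ and $\theta=0$. For them the power of the $F$ test equals its size, however large the positive sample sizes are. There are also cell means with every $\delta_x>0$ and $\theta<0$.

Put $\Lambda(D)=\|w\|_1$, so that the negative weights total $-(\Lambda(D)-1)/2$. The weights depend only on the distances within $D$. Hence $\Lambda_m(b)$ is non-decreasing in $b$.

\begin{propn}\label{upper}
$\Lambda(D)^2\le\prod_k(b_k+1)-\prod_kb_k$.
\end{propn}

\begin{pf}
Let $h$ be the uniform probability array on $D$. By the Cauchy--Schwarz inequality and Proposition \ref{weights},
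\[
\Lambda(D)^2\le|D|\,\|w\|^2\le|D|\,\cE(w)\le|D|\,\cE(h).
\]
Each $h_S$ is a probability array with entries at most $|D|^{-1}\prod_{k\notin S}b_k$, so $\|h_S\|^2$ has that same bound. Sum over $S\ne\emptyset$.
\end{pf}

This gives $\Lambda=1$ for $m=1$, and it gives the last two upper bounds in (\ref{main}).

\section{Layouts That Admit Negative Weights}\label{sec:layouts}

For $m=2$ the weights are currents in a network of unit resistors. Take one vertex for each of the $b_1$ rows and each of the $b_2$ columns of $\Omega$. Join row $i$ to column $j$ if $(i,j)\in D$. Join a source to every row, and every column to a sink. Arrays on $D$ with total 1 correspond to unit flows from source to sink, and $\cE$ is the energy of the flow.

Hold the source at potential 1 and the sink at 0. Let $r_i$ and $q_j$ be the row and column potentials, and let $G$ be the total current. Each of these potentials lies in $[0,1]$ and is the average of the potentials of its neighbors. By Thomson's principle \citep{DS1984},
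\begin{equation}\label{network}
w_{ij}=\frac{r_i-q_j}{G},\qquad G=\frac1{\cE(w)}=\sum_i(1-r_i)=\sum_jq_j .
\end{equation}

\begin{propn}\label{layouts}
Some $D\subset\Omega$ has a negative weight iff $\sigma>1$, with $\sigma$ as in (\ref{criterion}).
\end{propn}

\begin{pf}
Let $D$ be a \emph{star}, consisting of a stratum $o$ and all strata at distance 1 from it. Put $u_o=1-\sigma$, and put $u_x=2/(b_k+1)$ if $x$ differs from $o$ in coordinate $k$. With $\sigma_k=(b_k-1)/(b_k+1)$, the $k$-th arm has total $2\sigma_k$. Then $(Zu)_o=1$, and on the $k$-th arm
\[
(Zu)_x=\frac{1-\sigma}2+\frac{b_k}{b_k+1}+\frac{\sigma-\sigma_k}2=1 .
\]
Therefore
\begin{equation}\label{star}
w=\frac{u}{1+\sigma},\qquad w_o=\frac{1-\sigma}{1+\sigma},
\end{equation}
and $w_o<0$ if $\sigma>1$.

Conversely, every $\sigma_k\ge1/3$. So $\sigma\le1$ requires that $m\le2$, or that $m=3$ and $b_1=b_2=b_3=2$. The case $m=1$ is settled by Proposition \ref{upper}.

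Let $m=2$ and suppose that $w_{ij}<0$, so that $r_i<q_j$. Let $r$ be the smallest row potential. Every column adjacent to a row has potential at least $r/2$. Conservation of current at a row with potential $r$ then gives $1-r\le b_2r/2$, that is, $r\ge2/(b_2+2)$.

Suppose that $r_i<2/(b_2+1)$. Then $r>r_i/2$. The potential of a column adjacent to row $i$ is an average of $0$, $r_i$, and possibly other row potentials, so it is at least $r_i/2$. The current from row $i$ to column $j$ is negative, and hence $1-r_i\le(b_2-1)r_i/2$. This contradicts the supposition. Thus $r_i\ge2/(b_2+1)$. Interchanging rows with columns and source with sink gives $1-q_j\ge2/(b_1+1)$. Therefore $1>r_i+1-q_j\ge2-\sigma$, and so $\sigma>1$.

Finally let $\Omega=\{0,1\}^3$, and use induction on $|D|$. The case $|D|=1$ is clear. By symmetry it is enough to consider the weight at $x=000\in D$. Let $D'=D\setminus\{x\}$ and $u=Z_{D'}^{-1}\1$, which is non-negative by induction. By the formula for a partitioned inverse, $w_x$ is a positive multiple of $1-(Zu)_x$. It suffices to find a probability array $\lambda$ on $D'$ such that $(Z\lambda)_y\ge2^{-d(x,y)}$ for all $y\in D'$, because then $(Zu)_x\le\lambda\pr Zu=1$.

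Up to a permutation of coordinates, one of the following cases holds. Take $\lambda$ uniform on the set shown. The last three columns give lower bounds for $(Z\lambda)_y$ at the points $y\in D'$ at distances 1, 2 and 3 from $x$.
\begin{center}\small
\begin{tabular}{l|l|ccc}
Neighbors of $x$ in $D'$&Support of $\lambda$&1&2&3\\\hline
$100,010,001$&those three&$1/2$&$3/8$&$1/4$\\
$100,010$&those two&$5/8$&$5/16$&$1/4$\\
$100$, with $011\notin D'$&$100$&$1$&$1/2$&$1/4$\\
$100$, with $011\in D'$&$100,011$&$9/16$&$3/8$&$3/8$\\
none&points of $D'$ nearest $x$&--&$1/2$&$1/2$
\end{tabular}
\end{center}
In every case the required bounds $1/2$, $1/4$ and $1/8$ are met.
\end{pf}

\section{Extrapolation with Three Factors}

For $m=2$, Proposition \ref{upper} would allow $\Lambda$ to grow like $b^{1/2}$. The network imposes a stronger limit.

\begin{propn}\label{three}
$b^{1/3}/17\le\Lambda_2(b)\le14\,b^{1/3}$.
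\end{propn}

\begin{pf}
Call a row \emph{exceptional} if $r_i<1/2$, and a column exceptional if $q_j\ge1/2$. By (\ref{network}) there are at most $4G$ exceptional vertices. List the $2b$ rows and columns in decreasing order of potential, and put $K=b^{1/3}$. Cut the list where the potential first falls below $1/2$. Cut it also on both sides of every $\lceil b/K\rceil$-th vertex, and on both sides of every $\lceil G/K\rceil$-th exceptional vertex. This makes at most $12K+1$ cuts. Each resulting group is either a single vertex, or it has fewer than $b/K$ vertices, fewer than $G/K$ of them exceptional.

Place the source at the start of the list and the sink at the end. All currents across a cut run in the same direction, and they total $G$. So the edges that join different groups carry total absolute current at most $(12K+1)G$.

An edge within a group has an exceptional end, so a group contains at most $bG/K^2$ edges. The current in each is at most the range of the potentials in its group, and those ranges sum to at most 1. Hence $\Lambda(D)\le12K+1+b/K^2\le14\,b^{1/3}$.

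For the lower bound let $L=\lfloor(b/528)^{1/3}\rfloor$. We may assume that $L\ge1$, since $\Lambda\ge1$ always. Put $k=16L^2$ and $N=32Lk$. Take disjoint sets $V_0,\ldots,V_{2L+1}$, of rows for even indices and of columns for odd ones. The first and last have $N$ members and the others have $k$. This uses $528L^3$ rows and as many columns. Let $D$ join consecutive sets completely.

A unit flow that enters at $V_0$, is spread evenly along the chain, and leaves at $V_{2L+1}$ has energy at most $4/N+2L/k^2=1/(4Lk)$. Thus $G\ge4Lk$. Each of the $2Lk$ vertices in the middle sets exchanges current at most 1 with the source or the sink. So the net current from $V_l$ to $V_{l+1}$ is at least $G-2Lk\ge G/2$, for each $l=0,\ldots,2L$. Therefore $\Lambda(D)\ge L+1/2\ge b^{1/3}/17$.
\end{pf}

The exponent $1/3$ arises from a balance between the length and the width of a chain, as it does for the number of vertices visited by a random walk \citep{BF1996}.

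\section{Extrapolation with Four or More Factors}

Fix $m\ge3$. In this section $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

Minimizing $\cE$ pushes the margins of $w$ toward uniformity, and it does so most strongly for margins of low order. The plan is to build nested boxes $Y_0\supset\cdots\supset Y_{m-1}$. Within $Y_{s-1}$, making the margins of order $s$ nearly uniform will require multiplying the weight by about $\sqrt b$ on passing to $Y_s$. The next proposition supplies one such step.

\begin{propn}\label{step}
Let $1\le s\le m-1$ and $R=2^L$, where $L$ and $k$ are integers with $1\le L\le k$. Let $Y$ be a box whose first three sides have $24k$ levels and whose other sides have even sizes. There are a box $Y^+\subset Y$ and functions $\phi$ and $g$ on $Y$ with the following properties. The first three sides of $Y^+$ have $k$ levels, each other side is all or half of that of $Y$, and:
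\begin{enumerate}
\item[(a)] $\phi$ is a sum of at most $C$ functions, each bounded by $C$ and depending on at most $s$ coordinates, and the mean of $\phi$ over $Y$ has absolute value at least $c$;
\item[(b)] $|g|\le CR$, and all margins of $g$ of order at most $s$ vanish;
\item[(c)] on $Y^+$, $\phi=1/R$ and $g$ is constant, while at each other point of $Y$ either $\phi=0$ or $g=1$;
\item[(d)] $\phi$ is invariant under permutations of levels within the sides of $Y^+$.
\end{enumerate}
\end{propn}

\begin{pf}
For $s\le2$ only the first three coordinates are used, and the other sides are left whole.

\emph{The case $s=1$.} The construction is given for three sides of common size $N$, $8k\le N\le24k$. Divide each side into blocks labeled $0,1,\ldots,L,*$. Block 0 has $k$ levels, and block $j$ has $\lceil2^{(j-L)/3}k\rceil$ levels for $1\le j\le L$. These blocks use at most $k+5k+L\le7k$ levels, so the remaining block $*$ has at least $k$. Let $\pi_j$ be the proportion of the levels that lie in block $j$.

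Let $\psi=2^{-j}$ on block $j$ and $\psi=0$ on block $*$. Define
\[
\phi_1(x)=\psi(x_1)+\psi(x_2)-\psi(x_3),
\]
and let $Y^+$ be the block triple $(L,L,L)$. Then $\phi_1=1/R$ on $Y^+$, and the mean of $\phi_1$ is $\sum_j\pi_j2^{-j}\ge1/24$.

Put $\gamma_0=0$ and $\gamma_{j+1}=2\gamma_j-\pi_j$, so that $|\gamma_j|\le2^j$. Spread the following signed masses uniformly over block triples:
\[
\begin{array}{ll}
\gamma_j&\text{on }(j,j,j-1),\quad1\le j\le L;\\
\pi_j-\gamma_j&\text{on each of }(j,*,j)\text{ and }(*,j,j),\quad0\le j<L;\\
\gamma_L&\text{on each of }(L,*,L)\text{ and }(*,L,L);\\
\pi_L-2\gamma_L&\text{on }(L,L,L).
\end{array}
\]
Put on $(*,*,*)$ the mass that makes the total 1. In each coordinate block $j$ receives mass $\pi_j$, so all margins of order 1 are uniform. Except for $Y^+$, each triple used has $\phi_1=0$.

A triple with index $j$ has mass at most $C2^j$ in absolute value, and it occupies a proportion at least $c2^{j-L}$ of the box. The same holds for $(*,*,*)$ with $j=L$. So the density of these masses with respect to the uniform distribution is bounded by $CR$. Define $g_1$ to be 1 minus this density. Then (a)--(d) hold. For $s=1$ take $N=24k$.

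\emph{The case $s=2$.} In each of the three sides call $8k$ levels \emph{ordinary} and the other $16k$ \emph{extra}. Carry out the preceding construction on the ordinary levels, and put $\psi=0$ on the extra ones. For a point $x$, let $\beta(x)$ be its number of extra coordinates. Let $\bar g(x)$ be the mean of $g_1$ over the ordinary triples that agree with $x$ in its ordinary coordinates. Define
\[
\phi_2=(1-\beta)\,[\psi(x_1)+\psi(x_2)-\psi(x_3)],\qquad g_2=(-\tfrac12)^{\beta}\,(4-3\bar g).
\]
As a product of two additive functions, $\phi_2$ is a sum of functions of at most two coordinates. Its mean is $-1/3$ times the mean of $\psi$, so it is at most $-1/72$.

Along any line in one of the three coordinate directions, the mean of $g_2$ over the extra levels is $-1/2$ times its mean over the ordinary levels. There are twice as many extra levels, so the line sum is 0. This proves (b).

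If $\beta$ is 1 or 3, then $\phi_2=0$. If $\beta=2$, then $\bar g=0$ and $g_2=1$. If $\beta=0$, then $\phi_2=\phi_1$ and $g_2=4-3g_1$. This proves (c), and (d) is clear.

\emph{The case $s\ge3$.} For $4\le j\le s+1$ let $\xi_j$ be $+1$ on half of the $j$-th side and $-1$ on the other half. Put $g=g_2\prod_j\xi_j$ and $\phi=\phi_2\prod_j(1+\xi_j)/2$, and restrict $Y^+$ to the halves where $\xi_j=1$. Then $g$ sums to zero along each of the first $s+1$ coordinates, which gives (b). The other properties are inherited from the case $s=2$.
\end{pf}

Nesting these steps is not enough by itself, because strata outside a box contribute to the same margins as strata inside it. The contributions will be separated by attaching tags to the levels. The tags are shares in the threshold scheme of \citet{Shamir1979}: any $s+1$ coordinates reveal whether a stratum belongs to $Y_s$, while the corresponding tags on any $s$ coordinates are uniform.

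\begin{propn}\label{four}
For each $m\ge3$ there is $c_m>0$ such that $\Lambda_m(b)\ge c_mb^{(m-1)/2}$ for all $b\ge2$.
\end{propn}

\begin{pf}
Let $\epsilon\in(0,1)$ be a constant to be chosen. The constants $c$ and $C$ do not depend on it. Let $n$ be a sufficiently large multiple of $24^{m-1}$, and let $R$ be the power of 2 with $\epsilon\sqrt n/2<R\le\epsilon\sqrt n$.

Start from $Y_0=[n]^m$. For $s=1,\ldots,m-1$, apply Proposition \ref{step} to $Y_{s-1}$, obtaining $Y_s=Y_{s-1}^+$ and functions now denoted $\phi_s$ and $g_s$. All sides of all these boxes have at least $cn$ levels. Put
\[
D^\circ=Y_{m-1}\cup\bigcup_{s=1}^{m-1}\{x\in Y_{s-1}\setminus Y_s:\phi_s(x)=0\}.
\]

\emph{Tags.} Let $p$ be the least prime with $p\ge m$, and let $\tau_1,\ldots,\tau_m$ be distinct elements of the field $\mathbb F_p$. For $e\in\{0,1\}$ let $T_s(e)\subset\mathbb F_p^m$ be the set of vectors $(f(\tau_1),\ldots,f(\tau_m))$, where $f$ has degree at most $s$ and its coefficient of degree $s$ is $e$. Let $t$ be uniform on $T_s(e)$. By polynomial interpolation, its restriction $t_S$ is uniform on $\mathbb F_p^{S}$ if $|S|\le s$. If $|S|>s$, then $t_S$ is uniform on a set of $p^s$ points, and the sets for $e=0$ and $e=1$ are disjoint.

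Give each factor the $np^{m-1}$ levels $[n]\times\mathbb F_p^{m-1}$. A stratum is then $(x,t^1,\ldots,t^{m-1})$, with $x\in[n]^m$ and each $t^s\in\mathbb F_p^m$. Let $D$ consist of the strata with $x\in D^\circ$ and $t^s\in T_s(1_{Y_s}(x))$ for every $s$.

Adding a member of $T_s(0)$ to $t^s$ permutes the levels of each factor and preserves $D$. By uniqueness in Proposition \ref{weights}, the weights are therefore equal on the strata of $D$ with a given $x$. Let $w_x$ denote their total, so that $\Lambda(D)=\|w\|_1$.

Let $\cP_j$ be the partition of $Y_0$ into the classes $Y_{r-1}\setminus Y_r$, $1\le r<j$, and $Y_{j-1}$. In a margin of order $j$, the tags $t^s$ with $s<j$ send different classes to different entries. The other tags are uniform whatever $x$ is. It follows that $w$ minimizes
\begin{equation}\label{F}
\cF(w)=\sum_{S\ne\emptyset}\kappa_{|S|}\sum_{B\in\cP_{|S|}}\|(w1_B)_S\|^2,\qquad\kappa_j=\prod_{s=1}^{m-1}p^{-\min(s,j)},
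\end{equation}
among arrays on $D^\circ$ with total 1.

\emph{Comparison arrays.} Let $h_s$ be the uniform probability array on $Y_s$. By (b) and (c), $(1-g_s)h_{s-1}$ equals $a_sh_s$ on $Y_s$, for a number $a_s$ with $|a_s|\le CR$. Put $v_{m-1}=h_{m-1}$, and define recursively
\begin{equation}\label{v}
v_{s-1}-h_{s-1}=-g_sh_{s-1}+a_s(v_s-h_s).
\end{equation}
Then $v_{s-1}$ equals $(1-g_s)h_{s-1}$ on $Y_{s-1}\setminus Y_s$ and $a_sv_s$ on $Y_s$. By (b), (c) and downward induction, $v_{s-1}$ is supported on $D^\circ\cap Y_{s-1}$, and the margins of $v_{s-1}-h_{s-1}$ of order at most $s$ vanish.

For $j\le s$, the box $Y_{s-1}$ lies in a single class of $\cP_j$. So the terms of $\cF(g_sh_{s-1})$ with $|S|\le s$ are zero. The entries of $g_sh_{s-1}$ are bounded by $CRn^{-m}$, so each other term is at most $CR^2n^{-|S|}$. Hence $\cF(g_sh_{s-1})^{1/2}\le C\epsilon n^{-s/2}$. Since $|a_s|\le C\sqrt n$, the triangle inequality in (\ref{v}) and downward induction give
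\begin{equation}\label{small}
\cF(v_{s-1}-h_{s-1})^{1/2}\le C\epsilon n^{-s/2}.
\end{equation}

\emph{Amplification.} Fix $s$, and write $Y=Y_{s-1}$ and $W=w(Y)$. Split $\cF=\cF'+\cF''$, where $\cF''$ collects the terms of (\ref{F}) with $|S|>s$ and $B\subset Y$. Then $\cF''$ depends only on the entries in $Y$. Also $\cF''(h_{s-1})\le Cn^{-s-1}$, and $n^{-1/2}\le\epsilon$. So (\ref{small}) gives $\cF''(v_{s-1})\le C\epsilon^2n^{-s}$.

Let $\Gamma$ be the group of permutations of levels within the sides of $Y$. It preserves every class that occurs in $\cF'$, so $\cF'$ is invariant under it. By (d), it also preserves $D^\circ\setminus Y$. Let $\bar w$ be the average of $w$ over $\Gamma$. Then $\bar w=Wh_{s-1}$ on $Y$, and invariance gives $\cF'(w)=\cF'(\bar w)+\cF'(w-\bar w)$.

The array $w^*=\bar w+W(v_{s-1}-h_{s-1})$ is supported on $D^\circ$, has total 1, and equals $Wv_{s-1}$ on $Y$. It differs from $\bar w$ by an array on $Y$ whose margins of order at most $s$ vanish, so $\cF'(w^*)=\cF'(\bar w)$. Now $\cF'(w)\le\cF(w)\le\cF(w^*)$ yields
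\[
\cF'(w-\bar w)\le W^2\cF''(v_{s-1})\le C\epsilon^2W^2n^{-s}.
\]
The box $Y$ is itself a class of $\cP_s$. So for every $S$ with $|S|=s$, the Cauchy--Schwarz inequality gives
\[
\|(w1_Y-Wh_{s-1})_S\|_1\le n^{s/2}\,\|(w1_Y-Wh_{s-1})_S\|\le C\epsilon|W| .
\]
By (a), it follows that $\sum_{x\in Y}\phi_s(x)w_x$ differs from $W$ times the mean of $\phi_s$ by at most $C\epsilon|W|$. By (c) and the definition of $D^\circ$, that sum equals $w(Y_s)/R$. Choosing $\epsilon$ small enough, depending only on $m$, we obtain
\[
|w(Y_s)|\ge cR\,|w(Y_{s-1})|,\qquad s=1,\ldots,m-1 .
\]
Since $w(Y_0)=1$, this gives $\Lambda(D)\ge(cR)^{m-1}\ge(c\epsilon\sqrt n)^{m-1}$.

For large $b$, take the largest admissible $n$ with $np^{m-1}\le b$. The remaining values of $b$ are covered by decreasing $c_m$.
\end{pf}

\section{Extrapolation with Many Factors}

When $b$ is fixed and $m$ grows, a different construction shows that Proposition \ref{upper} has the correct exponential rate. It uses the following standard fact \citep[see][]{JS1972}. If $X_1,\ldots,X_l$ generate the Lie algebra of a connected Lie group, then every element of the group is a finite product of elements $\exp(tX_i)$ with $t$ real.

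\begin{propn}\label{many}
For each $b\ge2$ there is $C_b$ such that $\Lambda_m(b)\ge m^{-C_b}(b+1)^{m/2}$ for all $m\ge2$.
\end{propn}

\begin{pf}
It is enough to consider large $m$. Give $\mathbb C^b$ the inner product $\langle y,z\rangle=y^*Z_1z$, where $Z_1=(\id+\1\1\pr)/2$. The induced inner product on arrays on $[b]^n$ has matrix $Z$. In this proof $|\cdot|_Z$, adjoints and projections refer to these inner products.

Let $\chi$ be the vector of the $b$-th roots of unity, and put $\alpha=Z_1^{-1}\1$ and $\zeta=Z_1^{-1}\chi$. Then $|\alpha|_Z^2=2b/(b+1)$ and $|\zeta|_Z^2=2b$. For $B\subset[b]^n$ let $P_B$ be the projection onto the arrays supported on $B$. Then $P_B\alpha^{\otimes n}=Z_B^{-1}\1$, and hence
\begin{equation}\label{two}
\1\pr Z_B^{-1}\1\le|\alpha|_Z^{2n}.\qquad\text{Also}\qquad|\langle\zeta^{\otimes n},u\rangle|\le\|u\|_1\ \text{ for every }u .
\end{equation}

\emph{A chain of projections.} The coordinate vectors $e_i$ have length 1, and $\langle e_i,e_j\rangle=1/2$ for $i\ne j$. Let $F_{ij}z=\langle e_j,z\rangle e_i$, and let $\Pi_i=F_{ii}$ be the projection onto $e_i$. For $i\ne j$,
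\[
[\Pi_i,\Pi_j]=\tfrac12(F_{ij}-F_{ji}),\qquad[\Pi_i,F_{ij}-F_{ji}]=F_{ij}+F_{ji}-\Pi_i .
\]
So the operators $\sqrt{-1}\,\Pi_i$ generate the Lie algebra of the unitary group. That group acts transitively on unit vectors. Hence there are $r\ge2$ and operators $U_1,\ldots,U_r$, depending only on $b$, such that
\[
|\langle\zeta,U_r\cdots U_1\alpha\rangle|=|\zeta|_Z\,|\alpha|_Z ,
\]
where each has the form $U=\Pi_i+\omega(\id-\Pi_i)$ with $|\omega|=1$.

Put $\rho=(2m+1)^{-r}$. Let $t$ be the least integer for which $\epsilon=2^{-t}$ satisfies $4\cdot3^r\epsilon\le\rho$, and put $n=m-(r-1)t$. Then $m-n=O(\log m)$.

Let $B(l)$ be the Hamming ball of radius $l$ about $(i,\ldots,i)$ in $[b]^n$. The arrays on $B(l)$ are spanned by the tensor products in which all but at most $l$ factors equal $e_i$. Therefore
\[
U^{\otimes n}=\sum_{l=0}^n\omega^l\,(P_{B(l)}-P_{B(l-1)}),\qquad P_{B(-1)}=0 .
\]
Expanding $U_r^{\otimes n}\cdots U_1^{\otimes n}$ gives at most $(2n+1)^r$ products of projections, with coefficients of modulus 1. So there are balls $B_1,\ldots,B_r$, with projections $P_1,\ldots,P_r$, such that
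\begin{equation}\label{chain}
|\langle\zeta^{\otimes n},P_r\cdots P_1\alpha^{\otimes n}\rangle|\ge\rho M,\qquad M=(|\zeta|_Z\,|\alpha|_Z)^n .
\end{equation}

\emph{A pattern that realizes the chain.} In the remaining $(r-1)t$ coordinates choose points $y_1,\ldots,y_r$ with $d(y_i,y_j)=t|i-j|$. For each $T\subset[r]$ that contains $r$, put $D_T=\bigcup_{j\in T}B_j\times\{y_j\}$. Let $u_j^T$ be the part of $Z_{D_T}^{-1}\1$ on $B_j\times\{y_j\}$, regarded as an array on $[b]^n$. The defining equations are
\[
u_i^T=P_i\alpha^{\otimes n}-\sum_{j\in T,\,j\ne i}\epsilon^{|i-j|}P_iu_j^T,\qquad i\in T .
\]
Iterating them, as in \citet[Proposition 2.1.3]{Leinster2013}, gives
\[
u_r^T=\sum(-1)^l\,\epsilon^{\,|j_0-j_1|+\cdots+|j_{l-1}-j_l|}\,P_{j_0}\cdots P_{j_l}\,\alpha^{\otimes n}.
\]
The sum is over walks $r=j_0,j_1,\ldots,j_l$ in $T$, $l\ge0$, in which consecutive terms are distinct. Call the exponent of $\epsilon$ the length of the walk. At most $3^\ell$ walks have length $\ell$, and $3\epsilon\le1/2$, so the series converges absolutely.

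In $\sum_T(-1)^{r-|T|}u_r^T$, only the walks that visit every point of $[r]$ survive. The walk $r,r-1,\ldots,1$ has length $r-1$, and all the others have length at least $r$. By (\ref{chain}),
\[
\Big|\sum_T(-1)^{r-|T|}\langle\zeta^{\otimes n},u_r^T\rangle\Big|\ge\epsilon^{r-1}\rho M-2(3\epsilon)^rM\ge\tfrac12\epsilon^{r-1}\rho M .
\]
There are $2^{r-1}$ sets $T$. For one of them, both parts of (\ref{two}) give
\[
\Lambda(D_T)\ge\frac{2^{-r}\epsilon^{r-1}\rho M}{|\alpha|_Z^{2m}}=2^{-r}\epsilon^{r-1}\rho\,\frac{(b+1)^{n/2}}{|\alpha|_Z^{2(m-n)}} .
\]
Both $1/\epsilon$ and $1/\rho$ are bounded by powers of $m$, and $m-n=O(\log m)$. The result follows.
\end{pf}

\section{Summary, Examples, and Conclusion}

For a two-level factor in a saturated model, the Type III* main effect is a true average of simple effects, for every pattern of empty cells that leaves $D$ non-empty, in exactly these layouts, with A listed first:
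\[
2\times b;\qquad2\times2\times b\ \ (b\le5);\qquad2\times3\times3;\qquad2\times2\times2\times2 .
\]
In every other layout some pattern permits a reversal of sign. The smallest such layouts have 24 cells. They are $2\times2\times6$, $2\times3\times4$ and $2\times2\times2\times3$. Table \ref{tab} shows the weights (\ref{star}) for the first two.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|rrrrrr|}\hline
$-1$&6&6&6&6&6\\
14&$\cdot$&$\cdot$&$\cdot$&$\cdot$&$\cdot$\\\hline
\end{tabular}
\hspace{1.5cm}
\begin{tabular}{|rrrr|}\hline
$-1$&4&4&4\\
5&$\cdot$&$\cdot$&$\cdot$\\
5&$\cdot$&$\cdot$&$\cdot$\\\hline
\end{tabular}
\end{center}
\caption{Type III* weights on the simple effects of A, multiplied by 43 (left) and by 21 (right). A dot marks a stratum in which at least one cell is empty.}\label{tab}
\end{table}

The star is a natural design. Suppose that treatment and control are compared under a baseline condition, and again after each of $m$ two-level factors is changed, one at a time. If the corresponding simple effects are $\delta_0,\delta_1,\ldots,\delta_m$, then (\ref{star}) gives
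\[
\theta=\frac{(3-m)\delta_0+2(\delta_1+\cdots+\delta_m)}{m+3}.
\]
With $m=3$ the baseline comparison is ignored, and with $m\ge4$ it enters with the wrong sign. Take $m=9$ and $\delta_1=\cdots=\delta_9=1$. If $\delta_0=3$, then the Type III* null hypothesis is true. If $\delta_0=4$, then $\theta=-1/2$, and with enough replication the test will reject, with an estimate that favors the control. The treatment is better under all ten conditions.

The bounds (\ref{main}) describe the worst that can happen. In a $2^{m+1}$ layout there are patterns for which $\Lambda$ is $3^{m/2}$ up to a polynomial factor. For such a pattern, simple effects that are all positive and agree to within an exponentially small relative error can still yield a negative main effect. These are statements about specially constructed patterns. The typical size of $\Lambda$ when cells are lost at random is not determined here, nor is the behavior of unsaturated models.

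The weights are easy to check in a given study, since they require only the solution of $Z_Du=\1$. Software could report $\Lambda(D)$ beside the Type III* test of each two-level factor. When it is 1, the effect tested is an average of simple effects. When it exceeds 1, the direction of that effect need not be the direction of the treatment effect in any stratum.

\end{document}
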